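# Integrating External Summary Information in Logistic Regression with an Exact Risk Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a logistic regression is fitted to individual data and an external study reports $q$ coefficients from a related model. James-Stein shrinkage is known to improve on the maximum likelihood estimator (MLE) in a limit where the heterogeneity between the studies vanishes. We determine when this guarantee can be made exact. We consider models with an intercept, bounded covariates and external constraints of full rank, and use the Brier risk conditional on the covariates. We ask for a predictor that, at every sufficiently large sample size $n$, is no worse than the MLE for all internal and external coefficients. It must also gain at first order when the studies are compatible and the internal coefficients lie in a prescribed ball. Such a predictor exists if and only if $q\ge3$ and the internal model is not saturated. When the MLE falls in the ball, our predictor is within $O(n^{-3/4})$ of a positive-part James-Stein fit. It is itself a logistic fit if the covariate support contains three collinear points. The required sample size is not made explicit.

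*Key words and phrases:* admissibility, Brier score, data integration, James-Stein estimator, population heterogeneity

## 1. Introduction

Published regression coefficients are often all that is available from earlier studies. They can be imposed as constraints when a more detailed model is fitted to new data (Qin 2000; Chatterjee et al. 2016; Han and Lawless 2019). Since study populations differ, the constraints may be wrong, and an investigator would like to know that using them cannot do harm.

James-Stein (JS) shrinkage offers this assurance for normal means and linear regression (Green and Strawderman 1991; Han et al. 2024). Recent work treats general summary statistics, multiple sources and subgroup effects (Wang and Lin 2026; Jing et al. 2026; Yang, Dempsey and Mukherjee 2026). Exact risk comparisons of JS type usually rest on Stein's identity for normal statistics.

Han, Li and Taylor (in press), hereafter HLT, extended the method to general parametric regression and described it as a "safe passage" for external information. Following Hansen (2016), they compare risks in the limit as the heterogeneity shrinks at rate $n^{-1/2}$. Their theorem does not give the sign of the risk difference at any sample size, or under fixed heterogeneity. Their logistic regression simulations show occasional risk ratios slightly above one when heterogeneity is severe.

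In this paper we ask whether a safe passage really exists for logistic regression, under the Brier score that HLT use in their data application. We require a risk inequality that holds at a given large $n$ simultaneously for every internal coefficient vector and every external report. We also require a first-order gain, over a prescribed ball of coefficients, when the studies agree.

For bounded covariates and constraints of full rank, we show that this is possible exactly when the external study reports at least three coefficients and the internal model is not saturated. The second condition does not appear in the local theory. In a saturated model that theory promises a gain, yet no procedure can obtain it safely at any sample size. In every other model, the curvature of the logistic family gives the MLE a small excess risk, which is enough to pay for the entire first-order JS gain. We are not aware of an earlier result of this kind.

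Several ingredients are classical. The impossibility in saturated models is the admissibility of binomial proportions (Johnson 1971; Brown 1981; Gutmann 1982). Second-order comparisons for logistic fits go back to the debate on Berkson's bioassay problem (Berkson 1980; Ghosh and Sinha 1981). The idea that a correction which is not a gradient can be improved appears in Brown (1971) and DasGupta and Ghosh (1983). Improving a predictor by moving it off the model is due to Komaki (1996).

Second-order comparisons hold at fixed parameter values or on compact sets. Our task is to obtain an exact inequality on the whole parameter space, to combine it with shrinkage that acts at scale $n^{-1/2}$, and to identify the designs that allow this.

## 2. The Proposed Predictor

### 2.1 Notation and Setup

The internal study has covariates $(x_i,x_i^*)$, $i=1,\dots,n$, in a compact set $\mathcal X\subset\mathbb R^p\times\mathbb R^q$. The vector $x$ enters the internal model and has first coordinate 1, and $x^*$ enters the external model. We condition on the covariates and call their empirical distribution $F_n$ the design. The outcomes are independent with
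$$P(Y_i=1)=\mu(x_i^T\beta),\qquad \mu(\eta)=e^\eta/(1+e^\eta).$$
Write $w=\mu(1-\mu)$ and $\kappa=1-2\mu$, evaluated at $x^T\beta$ unless stated otherwise.

The design is close to a distribution $F$ on $\mathcal X$ with $\int xx^TdF$ nonsingular. Define
$$\psi=\int\log(1+e^{x^T\beta})\,dF,\quad \Omega=\int wxx^TdF,\quad W=\int w^2xx^TdF,\quad G=\int wx^*x^TdF,$$
and the leverage $\ell(x)=x^T\Omega^{-1}x$. A subscript $n$ means that $F$ is replaced by $F_n$.

Let $\mathcal S$ be the support of $x$ under $F$. We call $F$ *saturated* if $\mathcal S$ has exactly $p$ points. We call it *balanced* if, at $\beta=0$, the leverage agrees on $\mathcal S$ with a linear function of $x$. Since $\ell$ is strictly convex, $F$ is unbalanced whenever $\mathcal S$ contains three collinear points. This happens if a covariate that enters linearly takes three values with the others held fixed.

The sufficient statistic $T=n^{-1}\sum x_iY_i$ has mean $t_\beta=\nabla\psi_n(\beta)$. The map $\nabla\psi$ is a diffeomorphism onto a bounded open convex set $Z$, with inverse $b$. We use $b$, or $b_n$, to regard functions of $\beta$ as functions of $t$.

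The MLE is $\hat\beta=b_n(T)$, with predictor $\hat\pi_{mle}(x)=\mu(x^T\hat\beta)$. If $\hat\beta$ does not exist, $\hat\pi_{mle}$ takes the limiting fitted probabilities at the design points and arbitrary values in $[0,1]$ elsewhere.

### 2.2 The Shrinkage Target

The external study reports the coefficients $\theta\in\mathbb R^q$ of a logistic regression on $x^*$. As in HLT, $\theta$ is treated as fixed, and heterogeneity is measured by
$$U_n(\beta,\theta)=\int x^*\{\mu(x^T\beta)-\mu(x^{*T}\theta)\}\,dF_n .$$
This vector is bounded uniformly in $(\beta,\theta)$, and its derivative in $\beta$ is $G_n$.

Fix a closed ball $K\subset\mathbb R^p$ in which a gain is wanted. We assume throughout that
$$G(\beta)\text{ has rank }q\text{ for every }\beta\in K. \tag{2.1}$$
This is automatic if $x^*$ is a subvector of $x$. Put
$$\Delta=\Omega_n^{-1}G_n^TS_n^{-1}U_n,\qquad Q=\Delta^TW_n\Delta,\qquad J=W^{1/2}\Omega^{-1}G^TS^{-1}G\Omega^{-1}W^{1/2},$$
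where $S$ is one of the following.

- **(S1)** $S=G\Omega^{-1}G^T$. Then $\hat\beta-\Delta$ is the linearized version of HLT's constrained MLE $\hat\beta_{cmle-sp}$, and $J$ is their $J_1$ for the weight matrix $W$.
- **(S2)** $S=G\Omega^{-1}W\Omega^{-1}G^T$, following Berger (1976). Then $J$ is a projection of rank $q$.

Let $\tau$ be a smooth function of $\beta$ such that
$$0<\tau<2\{\operatorname{tr}(J)-2\|J\|\}\quad\text{on }K. \tag{2.2}$$
Apart from its right endpoint, this is the range in HLT's theorem. Under (S2), $\tau=q-2$ is allowed whenever $q\ge3$. The positive-part JS estimator is
$$\hat\beta_{JS}=\hat\beta-\min\{1,\tau/(nQ)\}\,\Delta ,$$
with all quantities evaluated at $\hat\beta$.

### 2.3 The Proposed Predictor

We add two corrections to the MLE. The first is a tapered form of JS shrinkage. Let $\zeta(t)\in[0,1]$ be smooth and equal to one near $\nabla\psi(K)$, with compact support in the part of $Z$ where (2.1) and (2.2) hold. For small constants $\nu,\delta>0$, set
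$$\rho^2=\tfrac12\Big[Q+\tau/n+\{(Q-\tau/n)^2+n^{-5/2}\}^{1/2}\Big]+(1-\zeta)^4,$$
$$\chi=(1+\rho^2/\delta)^{-\nu},\qquad g_1=-\tau\zeta\chi\Delta/\rho^2 .$$

The second correction pays for the harm that $g_1$ can cause. Lemma 3 below constructs, from $F$, a strongly convex function $N(t)$, a vector field $g_0(t)$ and a function $z_0(t,x)$. They satisfy $\operatorname{supp}\zeta\subset\{N<1/2\}$ and $\mathcal C=\{N\le1\}\subset Z$.

Let $\xi(t)\in[0,1]$ be a $C^2$ function that equals one on $\{N\le3/4\}$ and is positive exactly on $\{N<1\}$. Put
$$H(u)=(u-1/2)_+^4,\qquad \phi_n(t)=\exp\{-nH(N(t))\}.$$
For $T\in\mathcal C$ the proposed predictor is
$$\hat\pi(x)=\mu\Big[x^T\Big\{\hat\beta+\frac{g_1(T)+\xi(T)\phi_n(T)g_0(T)}{n}\Big\}\Big]+\frac{z_0(T,x)}{n}. \tag{2.3}$$
For $T\notin\mathcal C$ it is $\hat\pi_{mle}$. It takes values in $[0,1]$ for large $n$.

Outside a small ball, $g_0$ points along $\nabla N$. If the true coefficients are far away, the likeliest samples affected by the correction are then moved toward the truth. This is what extends the guarantee to all $\beta$.

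## 3. Reduction of Finite-Sample Risk

### 3.1 Risk and Framework

The quadratic losses of HLT have no finite-sample risk for the logistic MLE, which fails to exist with positive probability. We use the excess Brier score
$$L(\hat\pi,\beta)=\int\{\hat\pi(x)-\mu(x^T\beta)\}^2dF'(x),$$
which is locally their weighted quadratic loss with matrix $W$. Taking $F'=F_n$ gives in-sample risk, and $F'=F$ gives out-of-sample risk. The gain over the MLE is
$$\Gamma_n(\beta,\theta)=nE_\beta\{L(\hat\pi_{mle},\beta)-L(\hat\pi,\beta)\}.$$

A sequence of predictors is a *safe passage on $K$* if, for some $c>0$ and all large $n$,

1. $\Gamma_n(\beta,\theta)\ge0$ for every $\beta\in\mathbb R^p$ and $\theta\in\mathbb R^q$;
2. $\Gamma_n(\beta,\theta)\ge c$ whenever $\beta\in K$ and $\sqrt n|U_n(\beta,\theta)|\le1$.

The predictors may be arbitrary functions of the data and $\theta$. The first requirement is not restricted to $K$.

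### 3.2 Risk Comparison

**Theorem 1.** *Assume (2.1). Let $F_n\to F$ weakly, with all $x_i\in\mathcal S$, and let $F'$ be $F_n$ or $F$. A safe passage on $K$ exists if and only if $q\ge3$ and $F$ is not saturated.*

Sufficiency follows from a more precise result.

**Theorem 2.** *Assume (2.1) and (2.2), and suppose $F$ is not saturated. The tuning quantities in (2.3) can be chosen so that the following holds for some $n_0$, some $c,C>0$ and some weak neighborhood $\mathcal U$ of $F$. If $n\ge n_0$ and $F_n,F'\in\mathcal U$, then*

*(i) $\Gamma_n(\beta,\theta)>0$ for every $\beta\in\mathbb R^p$ and $\theta\in\mathbb R^q$;*

*(ii) for every $\beta\in K$ and $\theta\in\mathbb R^q$,*
$$\Gamma_n(\beta,\theta)\ge\frac{c}{1+n|U_n(\beta,\theta)|^2};$$

*(iii) $\sup_{x,\theta}|\hat\pi(x)-\mu(x^T\hat\beta_{JS})|\le Cn^{-3/4}$ whenever $\hat\beta$ lies in a fixed neighborhood of $K$.*

*If $F$ is unbalanced, one can take $z_0=0$, so that (2.3) is a logistic fit.*

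Part (ii) has the form of HLT's bound (3.7), but holds at finite $n$ and for heterogeneity of any size. Part (iii) shows that exact safety costs nothing at first order. Since (i) holds for each $\theta$, it also holds when $\theta$ is random and independent of the internal outcomes given the design. No external standard errors are needed.

The covariate distribution need not be known.

**Corollary 1.** *Let $q\ge3$ and fix $K$. There is a sequence of predictors, not depending on $F$, with the following property. If the covariates are sampled independently from any nonsaturated $F$ satisfying (2.1), then almost surely (i) and (ii) hold for all large $n$, both for $F'=F$ and for $F'=F_n$.*

### 3.3 Failure of Uncorrected Shrinkage

Some correction is necessary. Take $p\ge3$ equally weighted cells, each with its own log odds, and let $x^*=x$. The constrained MLE is then $\theta$. Consider positive-part JS shrinkage toward $\theta$, with a constant $\tau$ and weight matrix $W(\hat\beta)$.

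Suppose all internal log odds are equal and $\beta_j-\theta_j=D\ne0$ for every $j$. Section A.5 shows that
$$n\Gamma_n\longrightarrow\frac{\tau\{2(p-2)w(1+\kappa D)-\tau\}}{w^2D^2}. \tag{3.1}$$
If $\kappa D\le-1$, every $\tau>0$ is harmful. At the locally recommended value $\tau=(p-2)w$, harm begins at $\kappa D<-1/2$. For example, an internal event rate of 10% and an external rate of 18% suffice, in every dimension $p\ge3$. The harm persists in nearby nonsaturated designs.

## 4. Discussion

The first-order gain comes from the external study, while the ability to obtain it safely comes from the internal model. Omitting $g_1$ from the proof shows that, for large $n$, the MLE is inadmissible under Brier loss in every nonsaturated design considered here. Theorem 2 shows that this inadmissibility can be converted into a first-order gain at whichever constraint the external study supplies.

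The results settle existence, and we have not conducted a numerical study. The constants $n_0$ and $c$ are not explicit, and the proof may give very conservative values. Practical tuning remains to be developed.

We treated bounded covariates, risk conditional on the design, and the simple-average constraint rather than its empirical likelihood version. For balanced nonsaturated designs, such as main-effects models with two or more independent binary covariates, our predictor may leave the logistic family by $O(1/n)$. We do not know whether it can always be kept within the family.

## Supplementary Materials: Proofs

Constants $c,C>0$ do not depend on $n$, $\beta$ or $\theta$, and $a\lesssim a'$ means $a\le Ca'$. The symbol $o(1)$ refers to $n\to\infty$ together with $F_n,F'\to F$. Under this convergence, $\psi_n,W_n,G_n$ and $b_n$ converge locally uniformly with all derivatives. Derivatives are in $t$ unless stated otherwise.

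### A.1 A Risk Expansion

Define
$$v_1=\Omega^{-1}\!\int w\kappa\ell x\,dF,\qquad v_2=W^{-1}\!\int w^2\kappa\ell x\,dF,\qquad r(x)=\kappa\ell(x)-x^Tv_2 .$$
Then $v_1=\nabla\log\det\Omega$ and $\int w^2rx\,dF=0$. For a function $e(t,x)$, let
$$\mathcal D_ne=-2\operatorname{div}\int e\,wx\,dF'+\int e\,w(\kappa\ell+x^Tv_1)\,dF',$$
with $w,\kappa,\ell,v_1$ computed from $F_n$. Write $\mathcal D$ for the case $F_n=F'=F$.

**Lemma 1.** *Let $\mathcal C\subset Z$ be compact and convex. Let $g(t)$ and $z(t,x)$ be $C^2$ in $t$ and vanish outside $\mathcal C$, with $|g|\le n$. On $\{T\in\mathcal C\}$, replace the MLE predictor by $\mu\{x^T(\hat\beta+g/n)\}+z/n$, and put $e=wx^Tg+z$.*

*Let $A_j(t)$ be the supremum of the norms of the derivatives of $g$ and $z$ of orders $0,\dots,j$, over $x$ and over points within $\max_{\mathcal X}|x|/n$ of $t$. Uniformly for $t_\beta\in\mathcal C$,*
$$n\Gamma_n=E\Big\{\mathcal D_ne-\int e^2dF'\Big\}+O\Big(E\big[|T-t_\beta|(A_1+A_0^2)+n^{-1}(A_2+A_0^3)\big]\Big),$$
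*with all functions evaluated at $T$.*

*Proof.* Let $m_x(t)=\mu\{x^Tb_n(t)\}$ and $\tilde e=n\{\hat\pi(x)-m_x(T)\}=e+O(|g|^2/n)$. For every $\beta$ and $T\in\mathcal C$,
$$n^2\{L(\hat\pi_{mle},\beta)-L(\hat\pi,\beta)\}=2n\int\tilde e\{\mu(x^T\beta)-m_x(T)\}dF'-\int\tilde e^2dF'. \tag{A.1}$$
Replacing $\tilde e$ by $e$ costs $O(|T-t_\beta|A_0^2+A_0^3/n)$.

Write $m_x(t_\beta)-m_x(t)=(t_\beta-t)^TM_x(t)$, where
$$M_x(t)=\int_0^1\nabla m_x\{t+s(t_\beta-t)\}\,ds.$$
Put $V=\int eM_x\,dF'$, extended by zero outside $\mathcal C$. Let $T^{i1}$ and $T^{i0}$ be $T$ with $Y_i$ set to 1 and 0. Then
$$E\{(Y_i-EY_i)V(T)\}=w(x_i^T\beta)\,E\{V(T^{i1})-V(T^{i0})\}.$$
Summing over $i$ and using Taylor's theorem gives
$$nE\{(T-t_\beta)^TV(T)\}=E\operatorname{tr}\{\Omega_n(\beta)\,\partial V(T)\}+O(n^{-1}EA_2).$$

In the trace, replace $t_\beta$ by $T$, at cost $O(|T-t_\beta|A_1)$. At $t_\beta=t$ we have $M_x=\nabla m_x$ and $\partial M_x=\nabla^2m_x/2$. Direct differentiation gives
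$$\nabla m_x=w\Omega_n^{-1}x,\qquad \operatorname{tr}(\Omega_n\nabla^2m_x)=w(\kappa\ell-x^Tv_1).$$
The first term of (A.1) therefore contributes
$$-E\int\{2wx^T\nabla e+ew(\kappa\ell-x^Tv_1)\}\,dF'.$$
Since $\operatorname{div}(wx)=w\kappa\ell$, this equals $E\mathcal D_ne$. ∎

### A.2 Curvature of the Model

**Lemma 2.** *(i) If $F$ is not saturated, then $\int w^2r^2dF>0$ for some $\beta$.*

*(ii) If $F$ is unbalanced, then $\alpha=v_1+v_2$ satisfies $\partial_i\alpha_j\ne\partial_j\alpha_i$ for some $i,j$ and some $t\in Z$.*

*Proof of (i).* Suppose $\kappa\ell$ is linear on $\mathcal S$ for every $\beta$. We use repeatedly that limits of linear functions on $\mathcal S$ are linear.

*Step 1: $\mathcal S$ is finite.* Let $y=e^{x^T\beta}$ and $M_k=\int y^kxx^TdF$. Add $\log\epsilon$ to the intercept and let $\epsilon\to0$. Then
$$\epsilon\kappa\ell=x^TM_1^{-1}x+2\epsilon\{x^TM_1^{-1}M_2M_1^{-1}x-y\,x^TM_1^{-1}x\}+O(\epsilon^2).$$
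Both coefficients are linear on $\mathcal S$. The first places $\mathcal S$ on an ellipsoid. Hence each $x_0\in\mathcal S$ is the unique maximizer on $\mathcal S$ of some linear function.

The second shows that $y\,x^TM_1^{-1}x$ agrees on $\mathcal S$ with a polynomial of degree at most two. This function is nonnegative and has integral $p$. By equivalence of norms in finite dimensions, it is at most $C$ on $\mathcal S$, uniformly in $\beta$.

Because $x$ has first coordinate 1, Cauchy-Schwarz gives $x^TM_1^{-1}x\ge1/\int y\,dF$. Thus
$$e^{x_0^T\beta}\le C\int e^{x^T\beta}dF\quad\text{for all }\beta.$$
Sending $\beta$ to infinity in the direction that exposes $x_0$ shows that $x_0$ has mass at least $1/C$. So $\mathcal S$ is finite.

*Step 2: reduction to general position.* Suppose $|\mathcal S|>p$. Among subspaces containing more points of $\mathcal S$ than their dimension, choose one, $E$, of least dimension $k$. Any $k$ points of $\mathcal S\cap E$ are then independent. Also $k\ge2$, because no two points of $\mathcal S$ are parallel.

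If $E\neq\mathbb R^p$, choose $u$ orthogonal to $E$ but to no point of $\mathcal S\setminus E$. Replace $\beta$ by $\beta+su$ and let $s\to\infty$. The weights $w$ outside $E$ vanish. The formula $\ell(x)=\sup_a(2a^Tx-a^T\Omega a)$ shows that, on $E$, the leverage tends to that of the design restricted to $E$. The restricted design therefore also has $\kappa\ell$ linear, and we work with it from now on.

*Step 3: there are $k+1$ points.* Let $u\in E$ be a unit normal to the span of any $k-1$ of the points. Put $\beta=su$ and let $s\to\infty$. Block inversion gives $(u^T\Omega u)\Omega^{-1}\to uu^T$, so
$$(u^T\Omega u)\,\kappa\ell(x)\to-(u^Tx)|u^Tx|.$$
The limit is linear on the points and vanishes at the chosen $k-1$, so it is a multiple of $u^Tx$. Hence $|u^Tx|$ is the same at all remaining points. Exchanging points one at a time shows that all $k\times k$ determinants have the same nonzero absolute value.

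If there were at least $k+2$ points, projecting along $k-2$ of them would give four planar vectors with this property. That contradicts the identity $d_{12}d_{34}-d_{13}d_{24}+d_{14}d_{23}=0$ for their determinants.

So there are $k+1$ points, and Cramer's rule gives $\sum\sigma_ix_i=0$ with $\sigma_i=\pm1$. The first coordinate gives $\sum\sigma_i=0$, so $k$ is odd and $k\ge3$.

*Step 4: contradiction.* Let $f_i$ be the masses and $\eta_i=\sigma_ix_i^T\beta$. The $\eta_i$ are free subject to $\sum\eta_i=0$. With $a_i=1/\{f_iw(\eta_i)\}$, we have $\ell(x_i)=a_i-a_i^2/\sum_ja_j$.

Since $\kappa(\eta)=-\tanh(\eta/2)$ is odd, linearity requires $\sum\kappa(\eta_i)\ell(x_i)=0$. Equivalently,
$$\sum_{i<j}\{\kappa(\eta_i)+\kappa(\eta_j)\}a_ia_j=0.$$
Take $\eta_1=\dots=\eta_k=s$ and $\eta_{k+1}=-ks$. As $s\to\infty$, the terms with $j=k+1$ are positive and of exact order $e^{ks}$. The others are $O(e^{2s})$. Since $k\ge3$, this is a contradiction.

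*Proof of (ii).* Put $A(\beta)=\int wrx\,dF=\Omega(v_1-v_2)$. Then $A^Td\beta=(2v_1-\alpha)^Tdt$, and $v_1$ is a gradient. So if the conclusion fails, $A$ is a gradient in $\beta$.

Let $\ell_0=x^T(\int xx^TdF)^{-1}x$. Let $\ell_0^\perp$ be its residual after regression on $x$ in $L^2(F)$, and put $R=\int xx^T\ell_0^\perp dF$. At $\beta=(s,0,\dots,0)^T$ we have $r=(\kappa_s/w_s)\ell_0^\perp$, where $\kappa_s=\kappa(s)$ and $w_s=w(s)$.

Perturb this $\beta$ by a small vector $u$. Write $A=\int w^2(1/w)rx\,dF$ and expand $1/w=2+2\cosh(s+x^Tu)$. Using $\int w^2rx\,dF=0$, we obtain, for $A$ and its first coordinate $A_1$,
$$A=-\kappa_s^2Ru+O(|u|^2),\qquad A_1=\tfrac12\kappa_s(1-2w_s)\,u^TRu+O(|u|^3).$$
If $A$ is a gradient, equality of mixed derivatives gives
$$-\frac{d\kappa_s^2}{ds}R=\kappa_s(1-2w_s)R.$$
Since $d\kappa_s/ds=-2w_s$, this says $\kappa_s(6w_s-1)R=0$ for all $s$. Hence $R=0$, and
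$$\int(\ell_0^\perp)^2dF=\operatorname{tr}\Big\{\Big(\int xx^TdF\Big)^{-1}R\Big\}=0.$$
Thus $F$ is balanced. ∎

### A.3 The Second Correction

**Lemma 3.** *Let $F$ be nonsaturated and let $Z_0\subset Z$ be compact. There are a strongly convex $C^4$ function $N$ on $\mathbb R^p$ with minimum zero, and $C^2$ functions $g_0,z_0$, such that*

*(a) $Z_0\subset\{N<1/2\}$ and $\mathcal C=\{N\le1\}\subset Z$;*

*(b) outside a closed ball in $\{N<1/2\}$, $z_0=0$ and $g_0=\epsilon_0e^{-\Lambda N}\nabla N$, for constants $\epsilon_0,\Lambda>0$;*

*(c) $e_0=wx^Tg_0+z_0$ satisfies $\mathcal De_0-\int e_0^2dF>0$ on $\mathcal C$.*

*If $F$ is unbalanced, one can take $z_0=0$.*

*Proof.* Choose a closed ball $B\subset Z$, with center $t_0$, on which the inequality in Lemma 2(i) holds throughout. In the unbalanced case use Lemma 2(ii) instead, labeling the coordinates so that $\partial_1\alpha_2\ne\partial_2\alpha_1$ on $B$.

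Every smooth $f$ supported in the interior of $B$ equals $\mathcal De$ for some $e$ supported there. In the first case, take
$$e=kwr,\qquad k=f\Big/\int w^2r^2dF.$$
Then $\int ewx\,dF=0$, and so $\mathcal De=f$.

In the second case, note that for any vector field $h$,
$$\mathcal D(wx^TW^{-1}h)=\sum_jD_jh_j,\qquad D_j=-2\partial_j+\alpha_j.$$
For $h=(D_2k,-D_1k,0,\dots,0)^T$, the right side is $-2(\partial_1\alpha_2-\part_2\alpha_1)k$. A smooth choice of $k$ makes this equal to $f$.

Next take a polytope $\{t:u_j^T(t-t_0)\le1\text{ for all }j\}\subset Z$ whose interior contains $Z_0\cup B$. For large $m$ and small $\epsilon>0$, the function
$$N(t)=\epsilon|t-t_0|^2+\sum_j\{u_j^T(t-t_0)\}_+^m$$
satisfies (a). Its gradient vanishes only at $t_0$.

For $g=e^{-\Lambda N}\nabla N$,
$$\mathcal D(wx^Tg)=e^{-\Lambda N}\{2\Lambda\,\nabla N^TW\nabla N+O(1)\},$$
where the remainder is independent of $\Lambda$. For large $\Lambda$, this is positive on $\mathcal C$ outside the ball concentric with $B$ of half its radius.

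Add the preceding construction, with $f\ge0$ large enough on the smaller ball. The sum has positive image under $\mathcal D$ on all of $\mathcal C$. Multiplying it by a small $\epsilon_0$ makes the quadratic term negligible and gives (c). ∎

### A.4 Proof of Theorem 2

Apply Lemma 3 with $Z_0=\operatorname{supp}\zeta$. Put $e_1=wx^Tg_1$ and $e=\xi\phi_ne_0+e_1$, now computing $w$ from $b_n$. For $F_n,F'$ close to $F$, there is $c_0>0$ such that
$$\mathcal D_ne_0-\int e_0^2dF'\ge2c_0\quad\text{on }\mathcal C.$$
Write $H'$ and $H''$ for the derivatives of $H$ at $N(t)$.

**Step 1: a pointwise inequality.** Near $\operatorname{supp}\zeta$, condition (2.1) makes $|U_n|$, $|\Delta|$ and $Q^{1/2}$ comparable, uniformly in $\theta$. Also $\max(Q,\tau/n)\le\rho^2\le C$. Differentiation gives
$$\partial\Delta=\Omega_n^{-1}G_n^TS_n^{-1}G_n\Omega_n^{-1}+O(\rho),\qquad \nabla\rho^2=\lambda\nabla Q+O(\rho^{3/2}),$$
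with $0\le\lambda\le1$. In particular $|\nabla\rho|\le C$.

With $D=Q-\tau/n$ we have $|\nabla D|^2\lesssim|D|+1/n$. Therefore
$$|\nabla^2\rho^2|\lesssim1+\frac{n^{-5/2}|\nabla D|^2}{(D^2+n^{-5/2})^{3/2}}\lesssim n^{1/4}.$$
For $\nu\le1$ it follows, with constants independent of $\delta$, that
$$|g_1|\lesssim\chi/\rho,\qquad|\partial g_1|\lesssim\chi/\rho^2,\qquad|\partial^2g_1|\lesssim n^{1/4}\chi/\rho^3. \tag{A.2}$$

Let $W'=\int w^2xx^TdF'=W_n+o(1)$. The same derivative formulas give
$$\operatorname{tr}(W'\partial\Delta)=\operatorname{tr}J+o(1)+O(\rho),$$
$$(W'\Delta)^T\nabla\rho^2\le\{2\|J\|+o(1)\}\rho^2+C\rho^{5/2}.$$
Moreover $\mathcal D_ne_1=-2\operatorname{tr}(W'\partial g_1)+O(|g_1|)$. The derivative of $\chi/\rho^2$ with respect to $\rho^2$ lies between $-(1+\nu)\chi/\rho^4$ and $0$. Hence
$$\mathcal D_ne_1-\int(e_1^2+2e_0e_1)\,dF'\ \ge\ \frac{\tau\zeta\chi}{\rho^2}\big\{2\operatorname{tr}J-4(1+\nu)\|J\|-\tau-o(1)\big\}-\frac{C\chi}{\rho^{3/2}} .$$

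By (2.2), we can fix $\nu$ so that the braces are bounded below by a positive constant. Next fix $\rho_0\le1/4$ small, independently of $\delta$. Where $\rho\le\rho_0$ we have $\zeta\ge1/2$, and the right side is at least $c\chi/\rho^2$. Where $\rho>\rho_0$ we have $\chi\le(\delta/\rho_0^2)^\nu$. Fix $\delta$ so small that the right side is at least $c\chi/\rho^2-c_0$ there.

On $\{1/2\le N<3/4\}$ we have $e=\phi_ne_0$. By Lemma 3(b),
$$\mathcal D_ne=\phi_n\mathcal D_ne_0+2nH'\phi_n\epsilon_0e^{-\Lambda N}\nabla N^TW'\nabla N.$$
Combining these bounds, on $\{N<3/4\}$,
$$\mathcal D_ne-\int e^2dF'\ge c\,\mathcal E,\qquad \mathcal E=\phi_n(1+nH')+1_{\operatorname{supp}\zeta}\,\frac{\chi}{\rho^2}. \tag{A.3}$$

**Step 2: parameters with $N(t_\beta)\le1/2+\eta$.** Here $\eta>0$ is a small constant, to be fixed. Let $\mathcal A=\{|T-t_\beta|\le c_1\eta\}$, with $c_1$ chosen so that $N(T)\le1/2+2\eta$ on $\mathcal A$. Hoeffding's inequality gives $P(\mathcal A^c)\le Ce^{-cn\eta^2}$.

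On $\mathcal A$,
$$|\nabla\phi_n|\lesssim nH'\phi_n,\qquad n^{-1}|\nabla^2\phi_n|\lesssim\phi_n(nH'^2+H'+H'')\lesssim\eta^2\phi_n(1+nH').$$
Each of $\phi_n$, $1+nH'$, $\rho$ and $\chi$ changes by a bounded factor over a distance $O(1/n)$. Using also (A.2) and $\rho\ge cn^{-1/2}$, the error integrand in Lemma 1 is at most $C(\eta+n^{-1/4})\mathcal E$ on $\mathcal A$. Off $\mathcal A$, all terms are bounded by a power of $n$.

For small $\eta$ and large $n$, (A.3) therefore gives
$$n\Gamma_n\ge cE(\mathcal E;\mathcal A)-Cn^Ce^{-cn\eta^2}, \tag{A.4}$$
with constants independent of $\eta$. On $\mathcal A$ we have $\mathcal E\ge e^{-16n\eta^4}$. For a sufficiently small fixed $\eta$, (A.4) is thus positive for all large $n$.

Now let $\beta\in K$. With probability at least one half, $|T-t_\beta|\le C/\sqrt n$. On that event $\zeta(T)=1$, $\chi\ge c$ and $\rho^2\lesssim|U_n(\beta,\theta)|^2+1/n$. So (A.4) proves (ii).

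**Step 3: all remaining parameters.** Suppose $N(t_\beta)>1/2+\eta$. Let $\psi_n^*$ be the convex conjugate of $\psi_n$, and let $t_*$ minimize
$$\psi_n^*(t)-\beta^Tt+H(N(t))\quad\text{over }\mathcal C.$$
Put $b_*=b_n(t_*)$ and $N_*=N(t_*)$. The Kuhn-Tucker conditions give
$$\beta=b_*+s\nabla N(t_*),\qquad s\ge H'(N_*), \tag{A.5}$$
with $s=H'(N_*)$ if $N_*<1$.

If $N_*\le1/2+\eta/2$, then $s\le\eta^3/2$. Since $\nabla\psi_n$ is Lipschitz, $|t_\beta-t_*|\le C\eta^3$. For small $\eta$ this contradicts $N(t_\beta)>1/2+\eta$. Hence
$$N_*>1/2+\eta/2,\qquad s\ge s_0:=\eta^3/2.$$
We now fix $\eta$, and constants may depend on it.

Changing measure from $\beta$ to $b_*$ gives
$$\phi_n(T)\,dP_\beta=a_n(\beta)\,e^{n\Xi(T)}\,dP_{b_*},$$
where $a_n(\beta)>0$ is nonrandom and
$$\Xi(t)=s\nabla N(t_*)^T(t-t_*)-H(N(t))+H(N_*).$$
By (A.5), the concave function $su-H(u)$ is maximized over $u\le1$ at $N_*$. Strong convexity of $N$ gives the upper bound below, and $s\ge s_0$ gives the lower bound:
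$$-Cs|t-t_*|\le\Xi(t)\le-cs|t-t_*|^2,\qquad t\in\mathcal C. \tag{A.6}$$

Consider
$$f(t)=\int w\{x^Tb_n(t)\}\,x^T\nabla N(t)\,\{\mu(x^T\beta)-m_x(t)\}\,dF'.$$
At $t=t_*$, (A.5) and monotonicity of $\mu$ show that the integrand is nonnegative and nondecreasing in $s$. Comparing with $s=s_0$ gives $f(t_*)\ge c$.

The function $f$ is Lipschitz on $\mathcal C$, uniformly in $\beta$. Choose a fixed $\epsilon>0$ such that $f\ge c/2$ and $N>1/2$ at all points of $\mathcal C$ within $\epsilon$ of $t_*$.

By Lemma 3(b), at these points (A.1) is at least
$$cn\xi\phi_n-C(\xi\phi_n)^2\ge\xi\phi_n$$
for large $n$. Elsewhere on $\mathcal C$ its absolute value is at most $Cn^2\phi_n$, because $\phi_n=1$ wherever $g_1$ or $z_0$ is nonzero. Outside $\mathcal C$ the two predictors agree. Thus (A.6) gives
$$\frac{n\Gamma_n}{a_n(\beta)}\ge E_{b_*}\big\{\xi(T)e^{n\Xi(T)};\,|T-t_*|\le\epsilon\big\}-Cn^2e^{-csn\epsilon^2}. \tag{A.7}$$

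To bound the first term, let $t^\circ=(1-\epsilon')t_*+\epsilon't_0$, where $t_0$ minimizes $N$ and $\epsilon'$ is small. Then $N(t^\circ)\le1-\epsilon'$. On a ball $B^\circ$ of radius $c\epsilon'$ about $t^\circ$, we have $\xi\ge c(\epsilon')>0$ and $|t-t_*|\le C\epsilon'$.

The likelihood ratio of $b_*$ to $b_n(t^\circ)$ is at least $e^{-Cn\epsilon'}$. Under $b_n(t^\circ)$, Chebyshev's inequality gives $P(T\in B^\circ)\ge1/2$ for large $n$. By (A.6) and $s\ge s_0$, the first term of (A.7) is at least
$$\tfrac12c(\epsilon')e^{-Csn\epsilon'}.$$
Fix $\epsilon'$ sufficiently small relative to $\epsilon^2$. Then (A.7) is positive for all large $n$, uniformly in $s\ge s_0$. Together with Step 2, this proves (i).

**Step 4: agreement with the JS estimator.** If $\hat\beta$ is near $K$, then $\zeta(T)=1$. In that case
$$0\le n\rho^2-\max(nQ,\tau)\le n^{-1/4},\qquad 0\le1-\chi\le\nu\rho^2/\delta.$$
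Consequently
$$|\hat\beta+g_1/n-\hat\beta_{JS}|\lesssim n^{-1}+n^{-1/4}\frac{Q^{1/2}}{(1+nQ)^2}\lesssim n^{-3/4}.$$
The terms in $g_0$ and $z_0$ are $O(1/n)$, which proves (iii). The final assertion of the theorem is part of Lemma 3. ∎

### A.5 Proofs of Theorem 1, Corollary 1 and (3.1)

**Sufficiency in Theorem 1.** Apply Theorem 2 with (S2) and $\tau=q-2$.

For necessity, let $\beta_0$ be the center of $K$. For large $n$ there is $\theta_n$ with $U_n(\beta_0,\theta_n)=0$. Indeed, this is the score equation of a full-rank logistic fit to responses in $(0,1)$, whose log likelihood attains its maximum. Fix this $\theta_n$.

**Saturated models.** We give the classical stepwise Bayes argument. Suppose all $p$ cells are occupied, as they are for large $n$. The cell probabilities $\pi_j$ vary freely, and the MLE consists of the cell proportions $\bar y_j$.

For any predictor put $d_j=\hat\pi_j-\bar y_j$, and let $f_j>0$ be the masses of $F'$. Safety says
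$$E\sum_jf_j\{d_j^2+2d_j(\bar y_j-\pi_j)\}\le0. \tag{A.8}$$
By continuity this holds on all of $[0,1]^p$.

Suppose $d\neq0$ for some sample. Choose such a sample for which $I=\{j:0<\bar y_j<1\}$ is as small as possible. Fix $\pi_j$ at that sample's $\bar y_j$ for $j\notin I$. Every sample that remains possible and has $d\ne0$ has $0<\bar y_j<1$ for all $j\in I$.

We may therefore integrate (A.8) against $\prod_{j\in I}d\pi_j/\{\pi_j(1-\pi_j)\}$. The resulting beta means are $\bar y_j$, so the cross terms vanish and the integral is positive. This is a contradiction. Hence a safe predictor equals the MLE in every cell and has no gain.

**The case $q\le2$.** We use the van Trees argument (Gill and Levit 1995), with derivatives now taken in $\beta$. Let $u$ be smooth and supported in $K$. For fixed $x$, put $h=w\Omega_n^{-1}x$ and
$$\mathcal V=nh^T(T-t_\beta)+u^{-2}\operatorname{div}(hu^2)\quad\text{on }\{u\neq0\}.$$
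Integration by parts and $\operatorname{var}(T)=\Omega_n/n$ give
$$\int E[\{\hat\pi(x)-\mu\}\mathcal V]\,u^2d\beta=\int w^2\ell_nu^2d\beta,$$
$$\int E(\mathcal V^2)\,u^2d\beta\le n\int w^2\ell_nu^2d\beta+C\int(u^2+|\nabla u|^2)\,d\beta.$$

Apply $na^2\ge2a\mathcal V-\mathcal V^2/n$ with $a=\hat\pi(x)-\mu$, and integrate over $x$. The delta method and Hoeffding's inequality give $nEL(\hat\pi_{mle},\beta)=\int w^2\ell_n\,dF'+o(1)$, uniformly on $K$. Thus every predictor satisfies
$$\int\Gamma_nu^2d\beta\le\frac Cn\int|\nabla u|^2d\beta+o(1)\int u^2d\beta. \tag{A.9}$$

Take $u=u_0(\beta)f\{\sqrt nU_n(\beta,\theta_n)\}$. Here $u_0$ is smooth, equals one near $\beta_0$, and is supported in a small ball. The function $f$ is smooth, compactly supported, and equals one on the unit ball of $\mathbb R^q$.

By (2.1), $U_n$ can be completed to a coordinate system on the support of $u_0$, with Jacobians bounded above and below. For a safe passage, the left side of (A.9) is then at least $cn^{-q/2}$. The right side is at most
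$$Cn^{-q/2}\int|\nabla f|^2+o(n^{-q/2}),$$
where $c$ and $C$ do not depend on $f$. For $q\le2$, the integral $\int|\nabla f|^2$ can be made arbitrarily small, by smoothing a linear cutoff when $q=1$ and a logarithmic one when $q=2$. This is a contradiction. ∎

**Proof of Corollary 1.** Metrize weak convergence on $\mathcal X$. For each eligible $F$, Theorem 2 with (S2) and $\tau=q-2$ supplies a predictor and an open ball of distributions on which it is valid. Countably many of the concentric half-radius balls cover all eligible distributions.

Use the predictor for the first half-radius ball that contains $F_n$. Use the MLE if there is no such ball, or if $n$ is below that predictor's $n_0$. Almost surely $F_n\to F$, so eventually only finitely many indices are selected. For all large $n$, both $F_n$ and $F$ lie in the selected full ball and $n$ exceeds its threshold. Theorem 2 applies. ∎

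**Proof of (3.1).** Near $t_\beta$, for large $n$, the estimator is $\hat\beta+g/n$, where
$$g=-\tau(\beta-\theta)/Q,\qquad Q=p^{-1}\sum_jw_j^2(\beta_j-\theta_j)^2.$$
Samples outside this neighborhood have exponentially small probability. Hence Lemma 1 gives $n\Gamma_n\to\mathcal De-\int e^2dF$.

In cell coordinates, $\mathcal De=-2\sum_j\partial(w_jg_j)/\partial\beta_j$. At the stated point this equals $2\tau(p-2)w(1+\kappa D)/Q$. Also $\int e^2dF=\tau^2/Q$ and $Q=w^2D^2$, which gives (3.1). The quantity $\mathcal De-\int e^2dF$ is continuous in $F$, so a negative sign persists in nearby designs. ∎

## References

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *The Annals of Statistics 4*, 223–226.

Berkson, J. (1980). Minimum chi-square, not maximum likelihood! *The Annals of Statistics 8*, 457–487.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics 42*, 855–903.

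Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. *The Annals of Statistics 9*, 1289–1300.

Chatterjee, N., Y.-H. Chen, P. Maas, and R. J. Carroll (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association 111*, 107–117.

DasGupta, A. and J. K. Ghosh (1983). Some remarks on second-order admissibility in the multiparameter case. *Sankhyā, Series A 45*, 181–190.

Ghosh, J. K. and B. K. Sinha (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *The Annals of Statistics 9*, 1334–1338.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli 1*, 59–79.

Green, E. J. and W. E. Strawderman (1991). A James-Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association 86*, 1001–1006.

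Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *The Annals of Statistics 10*, 1017–1020.

Han, P. and J. F. Lawless (2019). Empirical likelihood estimation using auxiliary summary information with different covariate distributions. *Statistica Sinica 29*, 1321–1342.

Han, P., H. Li, S. Park, B. Mukherjee, and J. M. G. Taylor (2024). Improving prediction of linear regression models by integrating external information from heterogeneous populations: James-Stein estimators. *Biometrics 80*, ujae072.

Han, P., H. Li, and J. M. G. Taylor (in press). Integrating external summary information via James-Stein shrinkage. *Statistica Sinica*, doi:10.5705/ss.202025.0225.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

Jing, W., X. Chen, Y. Duan, K. Wang, and Y. Zhang (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

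Johnson, B. M. (1971). On the admissible estimators for certain fixed sample binomial problems. *The Annals of Mathematical Statistics 42*, 1579–1587.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika 83*, 299–313.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika 87*, 484–490.

Wang, R. and X. Lin (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Yang, Y., W. Dempsey, and B. Mukherjee (2026). Data integration for estimating subgroup-specific conditional average treatment effects (CATEs) using coarsened external information in randomized trials. arXiv:2604.20667.
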